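# Reweighted least squares for heavy-tailed maximum likelihood inference: sharp thresholds for consistency and efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the noise follows a Generalized Normal Distribution with exponent $q<1$, every observation creates a local maximum of the likelihood. Convergence of Alternating and Iteratively-Reweighted Least Squares (AIRLS) to a fixed point then says little about the quality of the estimate. We ask for which exponents the point that AIRLS actually reaches is statistically valid. We answer this for $M$ measurements of a scalar multiaffine function, with known random noise scales and finite-precision iterates. With a small stability parameter there are three regimes. For $q<(3-\sqrt5)/2$, the estimate converges to the initial guess as $M\to\infty$. For $q>(3-\sqrt3)/2$, it attains the Cramér–Rao bound asymptotically. In between, it is consistent at a rate slower than $M^{-1/2}$, whose exponent we compute. We also find the sharp polynomial order of the stability parameter at which consistency is restored.

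## 1 Introduction

Heavy-tailed noise models are common in system identification, signal processing, and economics. Generalized Normal Distributions (GNDs), with densities proportional to $e^{-\tau|z|^q}$, are convenient for this purpose because the likelihood can be increased by weighted least squares. Brouillon et al. (2024) use this property to build the AIRLS algorithm for Maximum Likelihood Estimation (MLE) with multiaffine residuals. They allow exponents below one, and they tie the stability parameter $\alpha$ of the algorithm to the machine precision. Their optimality bound requires a unique critical point. This requirement fails for repeated measurements with $q<1$, since each observation is a local maximum.

The statistical problem itself is well understood. For a location parameter and $M$ identically distributed observations, Daniels (1961) obtained an efficient likelihood estimator when $q>1/2$. Prakasa Rao (1968) showed that the MLE has the faster rate $M^{-1/(1+2q)}$ when $q<1/2$. These results do not describe the output of a local algorithm.

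On the algorithmic side, reweighted least squares with $q<1$ converges locally with order $2-q$ when the solution or its residual is sparse (Daubechies et al., 2010; Peng et al., 2022). Under GND noise, no residual vanishes at the ground truth. Statistical guarantees for nonconvex methods usually compare the sample gradient or update with its population version, uniformly over a region (Balakrishnan et al., 2017; Mei et al., 2018). For location problems, smoothing the likelihood makes such a comparison possible (Gupta et al., 2022). For small $\alpha$, however, AIRLS has stable fixed points everywhere between the initial guess and the truth, and one must determine which of them it reaches. To our knowledge, this question has not been studied.

This paper makes three contributions. First, we prove that the output of AIRLS changes behavior at $q=(3-\sqrt5)/2$ and at $q=(3-\sqrt3)/2$, with matching upper and lower bounds on the exponents. Second, we show how large $\alpha$ must be to remove the failure. Third, we develop a way to follow the deterministic iteration for polynomially many steps without resampling the data. It combines far-field moment expansions (Greengard and Rokhlin, 1987), regeneration ideas from random walks in random environments (Sznitman and Zerner, 1999), and moment-preserving perturbations in the spirit of Ghosh and Peres (2017).

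Section 2 introduces the model and Section 3 states the thresholds. Section 4 treats larger values of $\alpha$. Sections 5 to 7 prove the main theorem. Section 8 applies the results to the tuning of $\alpha$, and Section 9 concludes.

### 1.1 Preliminaries and notations

All limits are taken as $M\to\infty$, and inequalities are meant for large $M$. We use two auxiliary scales,
$$\ell=e^{(\log M)^{2/3}},\qquad W=e^{(\log M)^{3/4}}.$$
Both are $M^{o(1)}$. The first dominates every power of $\log M$, and the second dominates every power of $\ell$.

We write $f\lesssim g$ if $f\le \ell^Cg$, and $f=\tilde O(g)$ if $|f|\lesssim g$. Constants $C$ depend only on fixed parameters. A quantity is *negligible* if it is $o(M^{-K})$ for every $K$. An event has *overwhelming probability* if its complement has negligible probability. The notation $f=M^{\kappa+o_P(1)}$ means that $\log f/\log M\to\kappa$ in probability.

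For $q\in(0,1)$, we set
$$\gamma=\min(1,2q),\qquad p=\frac{2-q}{1-q}.$$

## 2 Problem statement

We consider repeated measurements of one multiaffine quantity.

**Assumption 1.** The observations are $y_h=U(x^\circ)+z_h$ for $h=1,\dots,M$. The function $U$ is scalar and multiaffine, and its gradient with respect to one of the blocks never vanishes. The pairs $(\tau_h,z_h)$ are i.i.d., the $\tau_h$ are known, and $\log\tau_h$ is normal with positive variance. Given $\tau_h$, the density of $z_h$ is proportional to $e^{-\tau_h|z|^q}$, with $q\in(0,1)$.

**Example 1.** Both $U(x)=x_1$ and $U(x)=x_1x_2+x_3$ are admissible. The $\tau_h$ describe sensors of unequal precision, and the variance of $\log\tau_h$ may be arbitrarily small.

The identifiable quantity is $\theta=U(x)$, with true value $\theta^\circ$. AIRLS, with its parameter $\bar q$ equal to 2, computes the weights
$$w_h=\tau_h\big((y_h-\theta)^2+\alpha\big)^{q/2-1}$$
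and minimizes $\sum_hw_h(y_h-U(x))^2$ over one block. It then recomputes the weights and moves to the next block. An update leaves $\theta$ unchanged if the block gradient of $U$ is zero. Every other update gives
$$\theta^+=\frac{\sum_hw_hy_h}{\sum_hw_h}.\tag{1}$$
We study this iteration with a finite word length.

**Assumption 2.** The result of (1) is rounded to the nearest multiple of $\eta=2^{-B}$, where $B/\log M\to\infty$ and $B\le(\log M)^C$. Ties are broken by a fixed rule that favors the current value. The iteration starts from the rounding of a fixed $\theta_{\rm init}\ne\theta^\circ$ and runs until $\theta$ no longer changes. Finally, $\alpha=M^{-\nu}$ for a fixed $\nu\ge2$.

Thus the rounding error is negligible, the stopping tolerance is zero, and the algorithm is deterministic given the data. Let $\hat G(\theta)=\sum_h\tau_h((y_h-\theta)^2+\alpha)^{q/2}$.

**Lemma 1.** *The iteration stops after finitely many steps, at a point $\hat\theta$. After visiting $\theta$, it cannot reach or jump over a point where $\hat G>\hat G(\theta)$.*

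*Proof.* By concavity of $t\mapsto t^{q/2}$, the convex quadratic
$$\theta'\mapsto\hat G(\theta)+\frac q2\sum_hw_h\big((y_h-\theta')^2-(y_h-\theta)^2\big)$$
majorizes $\hat G$ and agrees with it at $\theta$. Its minimizer is (1). If the rounded update differs from $\theta$, it is strictly closer to this minimizer. Hence $\hat G$ strictly decreases, and $\hat G\le\hat G(\theta)$ on the whole step. Each sublevel set contains finitely many grid points. ∎

## 3 Thresholds for a small stability parameter

Define
$$q_1=\frac{3-\sqrt5}{2}\approx0.382,\qquad q_2=\frac{3-\sqrt3}{2}\approx0.634.$$
For $q>1/2$, the Fisher information of one observation is $\mathcal I=q^2\,\mathbb E[\tau_1^2|z_1|^{2q-2}]$.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\nu>2/(1-q)$.*

*(i) If $q<q_1$, then*
$$|\hat\theta-\theta_{\rm init}|=M^{-\kappa+o_P(1)},\qquad\kappa=\frac{q^2-3q+1}{1-q}>0.$$

*(ii) If $q_1<q<q_2$, then $|\hat\theta-\theta^\circ|=M^{-\beta+o_P(1)}$, where $\beta\in(0,1/2)$ is*
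$$\beta=\begin{cases}\dfrac{3q-q^2-1}{5q-2q^2-1},&q\le1/2,\\[3mm]3q-q^2-1,&q\ge1/2.\end{cases}$$

*(iii) If $q>q_2$, then $\sqrt M(\hat\theta-\theta^\circ)$ converges in distribution to $\mathcal N(0,\mathcal I^{-1})$.*

The following heuristic explains the first threshold. Measure distances in units of $1/M$, the typical spacing of the data. Far from $\theta^\circ$, a typical step has length $L\approx M^q$. An iterate at a small distance $r$ from an observation moves to distance about $Lr^{2-q}$ from it. Each observation is therefore a trap of radius $L^{-1/(1-q)}$. If the iterates fell at random, they would be caught after $L^{1/(1-q)}$ steps, having covered a distance $L^p$. The distance to cover is of order $M$, and $qp>1$ is equivalent to $q>q_1$.

The proof must justify this picture although every step depends on every observation, and small changes in the data are amplified at each iteration.

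## 4 Error bound for larger stability parameters

By translation and reflection, assume that $\theta^\circ=0>\theta_{\rm init}$. Let $R=|\theta_{\rm init}|+1$. We use the rescaled variables
$$X=M\theta,\qquad Z_h=Mz_h,\qquad a=M\sqrt\alpha\le1,\qquad\langle t\rangle=\sqrt{t^2+a^2}.$$
We call $Z_h$ a *data point* and $\tau_h$ its *mass*. Before rounding, (1) becomes $T(X)=X+s(X)$, where $s=N/D$ and
$$N(X)=\sum_h\tau_h(Z_h-X)\langle Z_h-X\rangle^{q-2},\qquad D(X)=\sum_h\tau_h\langle Z_h-X\rangle^{q-2}.$$
Set $d(X)=\min_h\langle Z_h-X\rangle$ and $G(X)=\sum_h\tau_h\langle Z_h-X\rangle^q=M^q\hat G(\theta)$. Let $N_1$ and $G_1$ denote $N$ and $G$ with $a$ replaced by 1, so that $G_1'=-qN_1$.

The next lemma collects concentration estimates. Its proof is in the Appendix.

**Lemma 2.** *There is an odd continuous function $\mu$ such that*
$$C^{-1}|\theta|^\gamma\le\mu(\theta)\le C|\theta|^\gamma(1+|\log|\theta||)\qquad\text{for }-2R\le\theta<0,$$
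*and the following event $\mathcal R$ has overwhelming probability.*

- *(R1) For all $h$, $\ell^{-1}\le\tau_h\le\ell$ and $|Z_h|\le M^2$.*
- *(R2) Every unit interval contains at most $\ell$ data points. Every interval of length $\ell$ in $[-4RM,4RM]$ contains at least one.*
- *(R3) For $|X|\le2RM$, $\ N_1(X)=M^q\mu(X/M)+\tilde O(M^{q-\gamma/2})$.*
- *(R4) If $q>1/2$, then with $X^*=qM^{1-q}N_1(0)/\mathcal I$ and for $|X|\le2RM$,*
$$N_1(X)=\frac{\mathcal I}{q}M^{q-1}(X^*-X)+\tilde O\big((1+|X|)^{q-1/2}+M^{-q}|X|^{2q}\big).$$

*Moreover, if $q>1/2$, then $X^*/\sqrt M$ converges in distribution to $\mathcal N(0,\mathcal I^{-1})$.*

Suppose that (R2) holds, that all masses lie in $[1/(2\ell),2\ell]$, and that $|X|\le2RM$. Summing over unit intervals, and using $2-q>1$, gives
$$a\le d\le\ell,\qquad\ell^{-2}d^{q-2}\le D\le\ell^4d^{q-2},\tag{2}$$
$$|N-N_1|\lesssim d^{q-1},\qquad|N_1'|\lesssim1,\qquad|G-G_1|\lesssim1.\tag{3}$$
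Termwise differentiation also gives $|N'|\le D$ and $|D'|\le2D/d$.

**Lemma 3.** *On $\mathcal R$, all iterates lie in $[-RM,RM]$. If some iterate satisfies $|X|\le uM$ with $u\ge M^{-1/2}$, then $|\hat\theta|\le Wu$.*

*Proof.* Let $\Gamma(\theta)=-q\int_0^\theta\mu$. This function is even and strictly increasing in $|\theta|$. By (R3) and (3),
$$G(M\theta)-G(0)=M^{1+q}\big(\Gamma(\theta)+\tilde O(M^{-\gamma/2}|\theta|)\big)+\tilde O(1).$$
The first claim follows from Lemma 1 and $\Gamma(R)>\Gamma(\theta_{\rm init})$. For the second, we may assume $Wu\le R$. The right-hand side is $\lesssim M^{1+q}u^{1+\gamma}$ for $|\theta|\le u$, and it is $\gtrsim M^{1+q}(Wu)^{1+\gamma}$ at $\theta=\pm Wu$. Lemma 1 applies again. ∎

These estimates suffice when $\alpha$ is large enough to remove the traps far from $\theta^\circ$.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $2\le\nu<2/(1-q)$. With overwhelming probability,*
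$$|\hat\theta-\theta^\circ|\lesssim M^{-\min(\beta_\nu,1/2)},\qquad\beta_\nu=\frac{2-\nu(1-q)}{2\gamma}>0.$$
*If also $\nu<1/(1-q)$, then $\sqrt M(\hat\theta-\theta^\circ)$ converges in distribution to $\mathcal N(0,\mathcal I^{-1})$.*

*Proof.* At $\hat X=M\hat\theta$ we have $|s|\le M\eta$, so $|N|\le1$ by (2). Then (3) gives $|N_1(\hat X)|\lesssim a^{q-1}=M^{q-\gamma\beta_\nu}$, and (R3) yields the first claim.

If $2\le\nu<1/(1-q)$, then $q>1/2$ and $\beta_\nu>1/2$. Hence $|\hat X|\lesssim\sqrt M$, and (R4) gives $\hat X-X^*=o(\sqrt M)$. ∎

## 5 Decoupling of the iterates

From now on $\nu>2/(1-q)$. We show that distant observations influence a rounded update only through a few moments.

Cover $[-3RM,3RM]$ by consecutive intervals of length $W$, called *cells*, and let $A=\lceil\ell\rceil$. Let $\mathcal G$ be the $\sigma$-algebra generated by:

- the set of indices of the data points in each cell;
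- the moments $\sum_{Z_h\in\text{cell}}\tau_hZ_h^k$ of each cell, for $0\le k\le A$;
- the pairs $(Z_h,\tau_h)$ for which $Z_h$ lies in no cell.

Given $\mathcal G$, the contents of different cells are independent. We call an outcome of $\mathcal G$ *good* if $\mathbb P(\mathcal R^c\mid\mathcal G)\le\mathbb P(\mathcal R^c)^{1/2}$. By Markov's inequality, this has overwhelming probability.

A cell is *far* from $X$ if its distance to $X$ exceeds $10W$. On each far cell, replace the kernels $\langle Z-X\rangle^{q-2}$ and $(Z-X)\langle Z-X\rangle^{q-2}$ by their Taylor polynomials of degree $A$ in $Z$ at the center of the cell. Let $\tilde T$ be the resulting update, with $\tilde T(X)=X$ if its denominator is not positive.

Let $L(X)$ be the part of the modified numerator that comes from far cells and from points in no cell. It is $\mathcal G$-measurable. The *surrogate run* is obtained by iterating $\tilde T$ with rounding.

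**Lemma 4.** *On $\mathcal R$, uniformly for $|X|\le2RM$, the difference $\tilde T(X)-T(X)$ is negligible and*
$$L(X)=N_1(X)+\tilde O(W).\tag{4}$$
*With overwhelming probability, the surrogate run coincides with the true run.*

*Proof.* Both kernels are analytic and bounded by 1 on the complex disc of radius $5W$ around the center of a far cell. Their Taylor errors on the cell are thus at most $10^{-A}$. By (2), $|\tilde T-T|\le\zeta:=M^C10^{-A}$. The cells that are not far contribute $\tilde O(W)$ to $N_1$. The contributions of the other points to $N$ and to $N_1$ differ by $\tilde O(1)$. This proves (4).

Suppose that $\mathcal R$ holds and the rounded updates differ at a grid point $X\in[-RM,RM]$. Then $|T(X)-Y|\le\zeta$ for a midpoint $Y$ of the grid with $|Y|\le2M^2$, so
$$\Big|\sum_h\tau_h\langle Z_h-X\rangle^{q-2}(Z_h-Y)\Big|\le M^C\zeta.$$
Either $|Z_1-Y|\le\sqrt\zeta$, or $\tau_1$ lies in an interval of length $M^C\sqrt\zeta$ determined by the other variables. The pair $(\tau_1,Z_1)$ has a bounded density and satisfies (R1), so this has probability at most $M^C\sqrt\zeta$. There are at most $M^C\eta^{-2}$ pairs $(X,Y)$, and $\eta^{-2}\sqrt\zeta$ is negligible. Lemma 3 completes the proof. ∎

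We next split the surrogate run into pieces.

**Definition 1.** A *landing* is the initial point, or an iterate that exceeds all earlier iterates by at least $30W$. The *excursion* from a grid point $\xi$ is the surrogate run started at $\xi$ and stopped at its next landing or at its first exit from $[\xi-W,\xi+W^2]$. It *succeeds* if it stops at a landing, *escapes* if it stops elsewhere, and is *trapped* if it never stops.

Let $Y_0<Y_1<\cdots$ be the landings of the surrogate run, listed as long as they lie in $[-RM,RM]$ and all preceding excursions succeed.

**Lemma 5.** *Given $\mathcal G$ and the run up to $Y_j=\xi$, the next excursion has the law of the excursion from $\xi$ given $\mathcal G$ alone.*

*Proof.* Fix one of the countably many finite sequences of grid points that end with a landing at $\xi$. The event that the run begins with this sequence depends only on $\mathcal G$ and on cells contained in $(-\infty,\xi-19W]$. The excursion from $\xi$ depends only on $\mathcal G$ and on cells contained in $[\xi-12W,\infty)$. These two families of cells are conditionally independent. ∎

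It remains to check that conditioning on $\mathcal G$ leaves enough randomness inside a cell. By the Markov brothers' inequality, a polynomial $P$ of degree at most $A$ satisfies $\|P'\|_\infty\le2A^2\|P\|_\infty/W$ on a cell. Let $S$ be a set of data points of the cell such that every point of the cell is within $W^{2/3}$ of $S$. Then $\|P\|_\infty\le2\max_S|P|$. The Hahn–Banach theorem gives the following consequence.

**(Q)** *For $Z,Z'$ in the cell, the functionals $P\mapsto P(Z)$ and $P\mapsto P(Z')-P(Z)$ are linear combinations of evaluations on $S$. The coefficient vectors can be chosen with 1-norms at most $2$ and $4A^2|Z'-Z|/W$, respectively.*

Let $\pi(\tau,z)$ be the density of $(\tau_1,z_1)$. Its explicit form shows that
$$|\partial_\tau\log\pi|\le\ell^2\qquad\text{for }|z|\le4R,\quad1/(2\ell)\le\tau\le2\ell.\tag{5}$$

**Lemma 6.** *Let $\mathcal H$ be a set of at most three indices and let $\Delta\in[-2\ell,2\ell]^{\mathcal H}$. Let $\mathcal R_\Delta\subset\mathcal R$ be the event that $Z_h$ and $Z_h+\Delta_h$ lie in the same cell for each $h\in\mathcal H$. If $\varphi\ge0$ depends only on $\mathcal G$, the positions $\mathbf Z$, and $(\tau_h)_{h\in\mathcal H}$, then*
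$$\mathbb E[\mathbf 1_{\mathcal R_\Delta}\varphi(\mathbf Z+\Delta)\mid\mathcal G]\le2\,\mathbb E[\varphi(\mathbf Z)\mid\mathcal G].\tag{6}$$

*Proof.* Move the points indexed by $\mathcal H$. By (R2) and (Q), all moments can be restored by changing the other masses by a vector of 1-norm $\tilde O(1/W)$. This vector can be chosen as a measurable function of the positions and of $(\tau_h)_{h\in\mathcal H}$.

The resulting transformation is a shear followed by a translation, so it is injective and preserves Lebesgue measure. It also preserves the variables generating $\mathcal G$. By (5), it changes the log-density of the sample by $\tilde O(W^{-1}+M^{-q})=o(1)$. A change of variables on any event of $\mathcal G$ gives (6). ∎

Suppose that $\varphi$ vanishes unless the points indexed by $\mathcal H$ lie in cells. Each such point can move by up to one unit in at least one direction without leaving its cell. Applying (6) to $\varphi(\cdot-\Delta)$ and integrating gives
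$$\mathbb E[\mathbf 1_{\mathcal R}\varphi\mid\mathcal G]\le2\,\mathbb E\Big[\int_{[-1,1]^{\mathcal H}}\varphi(\mathbf Z-\Delta)\,d\Delta\ \Big|\ \mathcal G\Big].\tag{7}$$

**Corollary 1.** *Let $|\xi|\le RM$ and $1/M\le\lambda\le1$. Let $\mathcal C$ be the event that two data points in $[\xi-W^2,\xi+W^2]$ are within $\lambda$ of each other. For good $\mathcal G$,*
$$\mathbb E[1/d(\xi)\mid\mathcal G]\lesssim1,\qquad\mathbb E[\mathbf 1_{\mathcal C}/d(\xi)\mid\mathcal G]\lesssim\lambda W^2.\tag{8}$$

*Proof.* On $\mathcal R$, we have $1/d(\xi)\le\sum_h\mathbf 1\{|Z_h-\xi|\le\ell\}/\langle Z_h-\xi\rangle$. Apply (7) to each term. Its integral is $O(\log M)$ and vanishes unless $|Z_h-\xi|\le\ell+1$. By (R2), there are $\tilde O(1)$ such indices.

For the second bound, also bound $\mathbf 1_{\mathcal C}$ by the number of close pairs. Each term now involves two or three indices and has integral $\tilde O(\lambda)$. By (R2), only $\tilde O(W^2)$ of these integrals are nonzero.

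All these quantities are polynomially bounded, so $\mathcal R^c$ contributes a negligible amount. ∎

## 6 Probability of being trapped

An iterate very close to a data point makes a short step, after which Lemma 5 does not apply. The next lemma controls sequences of short steps.

Fix $\delta>0$ and $n\ge1$, and let $|\xi|\le RM$. Write $\xi_i=T^i(\xi)$ for the unrounded orbit and $s_i=\xi_{i+1}-\xi_i$. Define
$$\mathcal A_n=\mathcal R\cap\{M^\delta d(\xi_i)\le s_i\le31W\text{ for }0\le i<n\}.$$
Time $0$ is called *fresh*. A time $0<i<n$ is fresh if $[\xi_i-s_{i-1}/2,\ \xi_i+\ell^6s_{i-1}]$ contains a data point. Let $v_1<\dots<v_J$ be the positions at the fresh times, and let $v_{J+1}=\xi_n$.

**Lemma 7.** *Condition on $\mathcal G$ and on all positions. On the part of $\mathcal A_n$ with a prescribed set of fresh times, $(v_2,\dots,v_{J+1})$ has a sub-probability density*
$$\lesssim\prod_{j=1}^J(v_{j+1}-v_j)^{-1}.$$

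*Proof.* We associate one mass with each fresh time and use these masses as coordinates.

*Step 1: pivots.* The *pivot* at time $0$ is the data point nearest to $\xi$. At a later fresh time $i$, it is the point nearest to $\xi_i$ among those in $[\xi_i-s_{i-1}/2,\infty)$. Denote the pivots by $Z_{h_1},\dots,Z_{h_J}$.

By (R2), $|Z_{h_j}-v_j|\le\ell$. If a pivot is not the nearest data point, then $d(\xi_i)\ge s_{i-1}/2$, while the pivot is within $\ell^6s_{i-1}$ of $\xi_i$. In all cases,
$$\langle Z_{h_j}-v_j\rangle\lesssim d(v_j).\tag{9}$$
Thus each pivot lies before the midpoint of the step leaving $v_j$, and at or after the midpoints of all earlier steps. In particular, the pivots are distinct.

Given $v_1,\dots,v_J$, there are $\tilde O(1)$ possible lists of pivots. It therefore suffices to prove the bound for one fixed list.

*Step 2: coordinates.* Apply (Q), with $S$ consisting of the data points at distance at least $\sqrt W$ from all pivots. For each $j$, this gives a direction in mass space that preserves $\mathcal G$. It increases $\tau_{h_j}$ at unit rate and changes the masses on $S$ at total rate at most 2.

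Condition further on the affine slice spanned by these $J$ directions, and parametrize it by $t_j=\tau_{h_j}$. The conditional density of $t$ is proportional to $\prod_h\pi(\tau_h,z_h)$. By (5), it varies by a factor at most 2 on a cube of side $\ell^{-3}$ around any point satisfying (R1). Since it integrates to one, it is $\tilde O(1)$ at such points.

*Step 3: derivatives of one step.* If $i$ is not fresh, then (R2) and the 1-Lipschitz property of $d$ give
$$s_{i-1}\le\ell^{-5},\qquad s_{i-1}/2\le d(\xi_i)\le2s_{i-1},\qquad s_i\ge M^\delta s_{i-1}/2.\tag{10}$$
Hence every $\xi_i$ with $i<n$ is within $\ell+1$ of a pivot. At these points,
$$\partial_{t_k}\log s=-\omega_k+\tilde O(W^{-1/2}),\qquad\omega_k(X)=\frac{\langle Z_{h_k}-X\rangle^{q-2}}{D(X)}.\tag{11}$$
Indeed, by (2), the contribution through $N$ is $\tilde O(d/s)=\tilde O(M^{-\delta})$. The contribution of $S$ through $D$ is $\tilde O(W^{-1/2})$.

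At a non-fresh point, the nearest data point lies to the left and contributes at least $d^{q-3}/(4\ell)$ to $-D'$. The points to the right are at distance at least $\ell^6d/2$, so they contribute $O(\ell^{-2}d^{q-3})$ in absolute value. Since $|N'/N|\le1/s$ and $|D'/D|\le2/d$, we obtain
$$1\lesssim d\;\partial_X\log s\le3.\tag{12}$$

*Step 4: the Jacobian.* Let $n_j$ be the number of steps from $v_j$ to $v_{j+1}$. With $v$ held fixed at $v_j$, set $\phi_i=\log(T^i(v)-v)$ and $\Phi_j(v,t)=\phi_{n_j}$. Then $\phi_1=\log s(v)$, and for $1\le i<n_j$,
$$\partial_{t_k}\phi_{i+1}=\big(1-\vartheta_i+\vartheta_ie^{\phi_i}\partial_X\log s\big)\partial_{t_k}\phi_i+\vartheta_i\,\partial_{t_k}\log s.$$
Here $s$ is evaluated at $T^i(v)$, and $\vartheta_i=se^{-\phi_{i+1}}\in[1/2,1]$. By (10), $e^{\phi_i}$ is within a constant factor of $d(T^i(v))$. Equations (11) and (12) therefore give
$$Q_{jk}:=\partial_{t_k}\Phi_j=-\sum_{i<n_j}c_i\,\omega_k(T^i(v_j))+\tilde O(W^{-1/2}),$$
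with positive coefficients satisfying $1\lesssim c_i\lesssim1$.

By (2) and (9), $0\le\omega_k\lesssim1$ and $\omega_j(v_j)\gtrsim1$. For $k>j$, the pivot $Z_{h_k}$ is at least half a step away from $T^i(v_j)$, so $\omega_k(T^i(v_j))\lesssim M^{-\delta}$. Thus
$$|Q_{jk}|\lesssim1,\qquad-Q_{jj}\gtrsim1,\qquad|Q_{jk}|\lesssim W^{-1/2}\quad(k>j).\tag{13}$$
Every matrix satisfying (13) has $|\det Q|\gtrsim1$, because all terms of the determinant except the diagonal product are $\tilde O(W^{-1/2})$.

Since $v_{j+1}=v_j+e^{\Phi_j(v_j,t)}$ and $v_1$ is fixed, row elimination gives
$$\Big|\det\frac{\partial(v_2,\dots,v_{J+1})}{\partial t}\Big|=|\det Q|\prod_j(v_{j+1}-v_j).$$

*Step 5: multiplicity.* Partition $[\ell^{-1},\ell]^J$ into $\tilde O(1)$ cubes of side at most $\ell^{-C}$, with $C$ large. Take a point $t$ of our event, keep its values $v_j$ fixed, and let the masses vary in its cube.

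As long as every $\phi_i$ changes by less than $1/100$, the distances and steps used above change by at most a factor 2. Steps 3 and 4 then remain valid with different constants, and give $|\partial_{t_k}\phi_i|\lesssim1$. For large $C$, the changes in $\phi_i$ are therefore $o(1)$. By continuity, (13) holds throughout the cube.

If another point $t'$ of the event in this cube gives the same $v_2,\dots,v_{J+1}$, then $\Phi_j(v_j,t)=\Phi_j(v_j,t')$ for all $j$. The mean value theorem, applied row by row, gives $Q'(t-t')=0$ for a matrix $Q'$ satisfying (13). Hence $t=t'$. The map is thus injective on the event within each cube, and the change of variables formula concludes the proof. ∎

We will use this lemma in integrated form. By (R2), the integral of $1/d$ over a unit interval is $\tilde O(1)$. For $v\ge\xi$, integration over $v+M^\delta d(v)\le X\le\xi+W^2$ gives
$$\int\frac{dX}{X-v}\lesssim1,\qquad\int\frac{dX}{(X-v)\,d(X)}\lesssim1+\frac{M^{-\delta}}{d(v)}.\tag{14}$$
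On $\mathcal A_n$ we have $d(v_j)\le31WM^{-\delta}$ for $j\le J$, so the second bound is $\lesssim WM^{-\delta}/d(v_j)$.

By (10), each non-fresh time multiplies $d$ by at least $M^\delta/2$. Since $a\le d\le\ell$, it follows that $J\ge n/n_0$ with $n_0=\lceil\nu/\delta\rceil$. Integrating the variables from last to first yields
$$\mathbb E\Big[\frac{\mathbf 1_{\mathcal A_n}}{d(\xi_n)}\ \Big|\ \mathcal G,\mathbf Z\Big]\lesssim\frac{(WM^{-\delta})^{n/n_0}}{d(\xi)}.\tag{15}$$
This also holds for $n=0$, with $\mathcal A_0=\mathcal R$.

**Proposition 3.** *Fix $c>0$ and condition on a good $\mathcal G$. Let $\xi\in[-RM,RM]$ be a grid point with $L=L(\xi)\ge M^c$, and set $b=L^{-1/(1-q)}$. The following bounds hold uniformly for the excursion from $\xi$.*

*(a) It fails to succeed with probability at most $M^{o(1)}b$.*

*(b) It is trapped with probability $\gtrsim b$.*

*(c) It escapes with probability at most $L^{-1/10}b$.*

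*(d) With probability at least $1/2$, it succeeds and advances by at least $L/W^3$. On $\mathcal R$, its advance is $\tilde O(L)$.*

*Proof.* By (4) and (R3), $L\lesssim M^q$. Since $\nu>2/(1-q)$, the ratio $a/b$ is at most a negative power of $M$. On $\mathcal R$, (3) and (4) give
$$N(X)=L+\tilde O\big(W^2+d(X)^{q-1}\big)\qquad\text{for }|X-\xi|\le W^2.\tag{16}$$

Fix $0<\epsilon\le c/200$, and set
$$\rho=M^\epsilon b,\qquad\delta=(1-q)\epsilon/2,\qquad r_*=WL^{-1/2},\qquad\lambda=L^{-1/4}.$$
Call $X$ *free* if $d(X)\ge\rho$. At free points in the range of (16), we have $N\ge L/2$ and hence $s\gtrsim Ld^{2-q}$. Consequently,
$$d\ge\rho\ \Rightarrow\ s\ge M^\delta d,\qquad\qquad d\ge r_*\ \Rightarrow\ s>31W.\tag{17}$$

*Proof of (d).* By (8), $d(\xi)\ge1/W$ with probability $1-o(1)$. The first step is then $\gtrsim L/W^2$. By (2) and (16), every step of the excursion is $\tilde O(L)$ on $\mathcal R$.

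*Proof of (a).* By (15), there is a constant $m$ such that $\mathbb P(\mathcal A_m\mid\mathcal G)\le a/M$. For $n<m$, let $\mathcal B_n\subset\mathcal A_n$ be the event that $\xi_n$ is the first non-free point of the orbit. By (15) and (8),
$$\mathbb P(\mathcal B_n\mid\mathcal G)\le\rho\,\mathbb E[\mathbf 1_{\mathcal A_n}/d(\xi_n)\mid\mathcal G]\lesssim\rho.$$
On $\mathcal R\setminus(\mathcal A_m\cup\bigcup_{n<m}\mathcal B_n)$, the orbit increases and makes a step larger than $31W$ within $m$ steps. Since $T$ is $M^C$-Lipschitz, the surrogate run follows it with negligible error, and the excursion succeeds. As $\epsilon$ is arbitrary, (a) follows.

*Dynamics near one data point.* Work on $\mathcal R$. Suppose that $|Z_h-\xi|\le\rho$ and that no other data point is within $\lambda$ of $Z_h$. Let $N_{-h}$ and $D_{-h}$ omit the term $h$. For $X=Z_h+r$ with $|r|\le L^{-2/5}$,
$$T(X)-Z_h=\frac{N_{-h}+rD_{-h}}{\tau_h\langle r\rangle^{q-2}+D_{-h}}.$$
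As in (2) and (16), $D_{-h}\lesssim\lambda^{q-2}$ and $N_{-h}=L+\tilde O(W^2+\lambda^{q-1})$. Thus the numerator is $L$ and the denominator is $\tau_h\langle r\rangle^{q-2}$, up to relative errors $\tilde O(L^{-3/20})$.

With $b_h=(\tau_h/L)^{1/(1-q)}$, the rounded surrogate update therefore satisfies
$$\frac{r^+}{b_h}=\Big(\frac{\langle r\rangle}{b_h}\Big)^{2-q}e^{\sigma},\qquad|\sigma|\le L^{-1/8}.\tag{18}$$
Since $a=o(b_h)$, the interval $|r|\le4^{-1/(1-q)}b_h$ is invariant.

*Proof of (b).* Let $b'=(4\ell)^{-1/(1-q)}b$. Let $\varphi_h$ indicate that $|Z_h-\xi|\le b'$ and that no other data point is within $2\lambda$ of $\xi$. These events are disjoint. On $\mathcal R$, each of them implies trapping by (18).

By (8), with probability $1-o(1)$ the event $\mathcal R$ holds and no data point is within $2\lambda$ of $\xi$. Some data point in the cell of $\xi$ is then within $\ell$ of $\xi$. The displacements that keep it in this cell and bring it within $b'$ of $\xi$ have measure at least $b'$. Summing (6) over $h$ and integrating over $|\Delta|\le2\ell$ gives
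$$(1-o(1))\,b'\le8\ell\;\mathbb E\Big[\sum_h\varphi_h\ \Big|\ \mathcal G\Big].$$

*Proof of (c).* It suffices to bound the probability of escape on each $\mathcal B_n$. Let $\mathcal C$ be as in Corollary 1. We distinguish three cases.

First, (15) and (8) give $\mathbb P(\mathcal B_n\cap\mathcal C\mid\mathcal G)\lesssim\rho\lambda W^2$.

Second, consider $\mathcal B_n\setminus\mathcal C$ with $n\ge1$. By (17), both $d(\xi)$ and $d(v_J)$ are smaller than $r_*$. Since $\xi_n-v_J\ge M^\delta d(v_J)$ and $d(v_J)\ge\rho>d(\xi_n)$, the data points nearest to $v_J$ and to $\xi_n$ differ. Hence $\xi_n-v_J\ge\lambda/2$.

In the density of Lemma 7, the last integral is now $\tilde O(W^2\rho/\lambda)$, and the others are $\tilde O(1)$ by (14). By (8), $d(\xi)<r_*$ has probability $\tilde O(r_*)$. This case therefore has probability $\tilde O(W^3\rho L^{-1/4})$.

Third, consider $\mathcal B_0\setminus\mathcal C$, where (18) applies. An escaping excursion has a first time $k\ge1$ with $r_k>L^{-2/5}$. Neither this iterate nor the next is a landing. Thus $r_k\le31W$, and by (17), $Z_h+r_k$ is within $r_*$ of another data point $Z'>Z_h+\lambda$. With $\chi_i=\log(|r_i|/b_h)$, this gives
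$$\chi_k=\log\frac{Z'-\xi}{b_h}+O(L^{-1/8}).$$
All the $\chi_i$ lie in $[-\log4/(1-q),\,C\log M]$, because the invariant interval has not been entered. By (18),
$$|\chi_{i+1}-F(\chi_i)|\le L^{-1/8},\qquad F(\chi)=\Big(1-\frac q2\Big)\log\Big(e^{2\chi}+\frac{a^2}{b_h^2}\Big).$$
On this range, $F'\ge(3-q)/2>1$.

Reading the recursion backwards, two such sequences with the same $k$ and $Z'$ have initial values within $O(L^{-1/8})$ of each other. The same holds for any two sequences longer than $(\log M)^2$, whatever their endpoints. There are $\tilde O(W)$ choices of $Z'$.

Hence $\xi-Z_h$ belongs to a subset of $[-\rho,\rho]$ of measure $\tilde O(W\rho L^{-1/8})$. This subset is determined by $L$, $\tau_h$, and the other positions. By (7) and (R2), this case has probability $\tilde O(W\rho L^{-1/8})$.

The total probability of escape is $\tilde O(W^3\rho L^{-1/8})+2a/M$. Since $\rho\le L^{1/200}b$, this proves (c). ∎

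## 7 Proof of the thresholds

*Proof of Theorem 1.* By Lemma 4, we may work with the surrogate run. We condition on a good $\mathcal G$ and combine Lemma 5 with Proposition 3.

Let $\mathcal S\subset[-RM,RM]$ be a $\mathcal G$-measurable set of diameter at most $\Lambda$. Suppose that $M^c\le L_-\le L(\cdot)\le L_+$ on $\mathcal S$ and that $L_-\le\Lambda$. Let $n(\mathcal S)$ be the number of landings $Y_j$ in $\mathcal S$. We make three observations.

First, at most $\Lambda W^3/L_-+1$ excursions from $\mathcal S$ can advance by $L_-/W^3$ or more. By (d), $\mathbb E[n(\mathcal S)\mid\mathcal G]$ is at most twice this number. Then (a) gives
$$\mathbb P(\text{some excursion from }\mathcal S\text{ does not succeed}\mid\mathcal G)\le M^{o(1)}\Lambda L_-^{-p}.\tag{19}$$

Second, the run is trapped at most once. By (b), $\mathbb E[n(\mathcal S)\mid\mathcal G]\lesssim L_+^{1/(1-q)}$. On $\mathcal R$, each excursion from $\mathcal S$ advances by $\tilde O(L_+)$. Markov's inequality gives
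$$\mathbb P\big(\mathcal R,\ \text{the successful excursions from }\mathcal S\text{ advance by at least }\Lambda/2\text{ in total}\mid\mathcal G\big)\lesssim L_+^p/\Lambda.\tag{20}$$

Third, by (b) and (c), the probability of escape at each landing is $\tilde O(M^{-c/10})$ times that of being trapped. Summing over landings gives
$$\mathbb P(\text{escape from some }Y_j\text{ with }L(Y_j)\ge M^c\mid\mathcal G)\lesssim M^{-c/10}.\tag{21}$$

Now fix a small $\epsilon>0$. By (4) and (R3),
$$L(\xi)=M^{q+o(1)}|\xi/M|^\gamma\qquad\text{for }-RM\le\xi\le-M^{1/2+\epsilon}.$$
In this range, $L(\xi)$ is at least a positive power of $M$, and $L(\xi)/|\xi|$ is at most a negative power of $M$. On $\mathcal R$, an excursion from $\xi$ thus advances by $o(|\xi|)$.

For an interval $\mathcal S=[-2uM,-uM]$ in this range, the bounds (19) and (20) become $M^{o(1)}H(u)$ and $M^{o(1)}/H(u)$, where
$$H(u)=M^{1-qp}u^{1-\gamma p}.$$

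*Case (i).* Here $\kappa=1-qp>0$. Let $\mathcal S=[Y_0,Y_0+\Lambda]$ with $\Lambda=M^{qp\pm\epsilon}$. On this interval, $L=M^{q+o(1)}$.

With probability tending to one, (19) shows that some landing passes $Y_0+M^{qp-\epsilon}$. By (20), none passes $Y_0+M^{qp+\epsilon}$, and by (21) there is no escape. The run therefore ends within $W^2$ of a landing between these two points. Dividing by $M$ proves (i).

*Case (ii).* Here $\gamma p\ge qp>1$, so $H$ is decreasing. It equals 1 at $u=M^{-\beta}$, with
$$\beta=\frac{qp-1}{\gamma p-1}.$$
This is the exponent in the theorem.

Take $u=M^{-\beta+\epsilon}$ and cover $[-RM,-uM]$ by $O(\log M)$ dyadic intervals. By (19), with probability tending to one, all excursions from them succeed. The run then reaches $[-uM,0]$, and Lemma 3 gives $|\hat\theta|\le Wu$.

Conversely, take $u=M^{-\beta-\epsilon}$ and $\mathcal S=[-2uM,-uM]$. The first landing in $[-2uM,\infty)$, if it exists, lies at $-(2-o(1))uM$. By (20), with probability tending to one, no landing passes $-uM$. By (21), the run ends within $W^2$ of its last landing. Hence $|\hat\theta|\ge u/2$, which proves (ii).

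*Case (iii).* The condition $q>q_2$ is equivalent to $(q-1/2)p>1/2$. Thus $H(M^{-1/2+\epsilon})$ is a negative power of $M$. As in case (ii), with probability tending to one, the run has a landing at $-(1-o(1))M^{1/2+\epsilon}$.

Let $L_0=M^{q-1/2-\epsilon}$. On $\mathcal R$, (R3) gives $|X^*|\lesssim\sqrt M$. By (R4) and (4), for small $\epsilon$, both $N_1(X)$ and $L(X)$ equal
$$\frac{\mathcal I}{q}M^{q-1}(X^*-X)+o(L_0)\qquad\text{for }|X|\le M^{1/2+\epsilon}.\tag{22}$$
Apply (19) to $\mathcal S=\{\xi:|\xi|\le M^{1/2+\epsilon},\ L(\xi)\ge L_0\}$. The bound is $M^{1/2+\epsilon+o(1)}L_0^{-p}$, which tends to zero for small $\epsilon$.

An excursion from $\xi\in\mathcal S$ advances by $\tilde O(L(\xi))=o(X^*-\xi)$. The run therefore reaches a landing in $[-M^{1/2+\epsilon},X^*]$ at which $L<L_0$. By (22), this landing is within $O(M^{1/2-\epsilon})$ of $X^*$.

Integrating (22) and using (3) gives
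$$G(X)-G(X^*)=\frac{\mathcal I}2M^{q-1}(X-X^*)^2+o(L_0|X-X^*|)+\tilde O(1).$$
Hence $G$ is larger at $X^*\pm M^{(1-\epsilon)/2}$ than at this landing. Lemma 1 gives $M\hat\theta-X^*=o_P(\sqrt M)$, and Lemma 2 concludes the proof. ∎

## 8 Application to the choice of the stability parameter

Table 1 compares a small $\alpha$ with the choice $\alpha=M^{-2}$. It includes the exponent $q=2/5$, which appears in the supply model of Brouillon et al. (2024).

*Table 1. Error of AIRLS, up to factors $M^{o(1)}$.*

| $q$ | $\alpha=M^{-\nu}$ with $\nu>2/(1-q)$ | $\alpha=M^{-2}$ |
|---|---|---|
| $1/3$ | does not vanish; the estimate moves by $M^{-1/6}$ | at most $M^{-1/2}$ |
| $2/5$ | $M^{-1/17}$ | at most $M^{-1/2}$ |
| $1/2$ | $M^{-1/4}$ | at most $M^{-1/2}$ |
| $3/5$ | $M^{-11/25}$ | efficient |
| $3/4$ | efficient | efficient |

For $q<q_1$, Theorems 1 and 2 show that $\nu=2/(1-q)$ is the sharp threshold for consistency. A smaller $\alpha$ makes $\hat G$ a better approximation of the negative log-likelihood, but it can make the estimate much worse.

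This matters for the tuning rule of Brouillon et al. (2024), which raises $\alpha$ from machine precision until the output stabilizes. In regime (i), the output is asymptotically the same for all $\nu>2/(1-q)$, namely the initial guess. Insensitivity to $\alpha$ is therefore not evidence of accuracy. Their experiments use $\alpha=10^{-3}$, a choice that Theorem 1 does not concern.

In the present model, taking $\sqrt\alpha$ equal to the data spacing $1/M$ gives an error of at most $M^{-1/2+o(1)}$ for every $q\in(0,1)$. The estimate is then efficient whenever the Fisher information is finite.

## 9 Conclusions

For GND exponents below one, the super-linear local convergence of reweighted least squares turns every observation into a trap. We have determined how far AIRLS travels before it is caught. This yields the thresholds $(3-\sqrt5)/2$ for consistency and $(3-\sqrt3)/2$ for efficiency, together with the error exponent between them.

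The proof uses a single identifiable parameter, continuously distributed noise scales, and a finite word length. It does not cover equal scales, exact real arithmetic, or the critical values of $q$ and $\nu$. Models with several coupled parameters, where the traps are hypersurfaces, also remain open.

## Appendix

### Proof of Lemma 2

*Masses and positions.* The Gaussian tail bound gives $\mathbb P(|\log\tau_h|>\log\ell)\le e^{-(\log M)^{4/3}/C}$. Moreover, $\tau_h|z_h|^q$ has a Gamma distribution. A union bound proves (R1).

The density of $z_h$ is bounded, and bounded away from zero on compact sets. The expected numbers $\lambda_j$ of data points in $[j,j+1)$ are thus bounded and sum to $M$. Some such interval contains $k=\lceil\ell/2\rceil$ points with probability at most $\sum_j\lambda_j^k/k!$, which is negligible. A fixed interval of length $\ell/2$ in $[-4RM,4RM]$ is empty with probability at most $e^{-\ell/C}$. This proves (R2).

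*The mean drift.* Let $\psi(t)=\operatorname{sgn}(t)|t|^{q-1}$ and $\mu(\theta)=\mathbb E[\tau_1\psi(z_1-\theta)]$. Let $f$ be the density proportional to $e^{-|u|^q}$. By scaling,
$$\mu(-t)=\mathbb E\big[\tau_1^{1/q}g(\tau_1^{1/q}t)\big],\qquad g(t)=\int_0^\infty u^{q-1}\big(f(u-t)-f(u+t)\big)\,du.$$
The function $g$ is continuous, bounded, and positive for $t>0$.

For $u,t\in(0,1]$, the difference in the integral is within constant factors of $\min(u,t)\max(u,t)^{q-1}$. The range $u\le1$ therefore contributes an amount comparable to $t^{2q}+t\int_t^1u^{2q-2}du$. The range $u>1$ contributes a nonnegative $O(t)$. Since $\tau_1$ has moments of all real orders, the bounds on $\mu$ follow.

If $q>1/2$, split the integral at $u=2t$ and use $|f''(u)|\le Cu^{q-2}$ on the outer part. This gives
$$g(t)=2qt\int_0^\infty u^{2q-2}f(u)\,du+O(t^{2q})$$
for all $t>0$. Hence $\mu(\theta)=-\mathcal I\theta/q+O(|\theta|^{2q})$.

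*Concentration.* Let $\psi_1(t)=t(1+t^2)^{q/2-1}$, so that $N_1(X)=\sum_h\tau_h\psi_1(Z_h-X)$. The difference $\psi_1-\psi$ is integrable. Given $\tau_h$, the density of $Z_h$ is at most $C\tau_h^{1/q}/M$. Therefore
$$\mathbb E\Big|N_1(X)-\sum_h\tau_h\psi(Z_h-X)\Big|\le C,\tag{23}$$
and $\mathbb EN_1(X)=M^q\mu(X/M)+O(1)$.

Discarding the terms with $\tau_h>\ell$ changes this mean by a negligible amount. The remaining summands are bounded by $\ell$, and their total variance is
$$\lesssim\int_{|t|\le M}\psi_1(t)^2dt+M^{2q-1}\lesssim M^{2q-\gamma}.$$
For $q>1/2$, the corresponding variance of $N_1(X)-N_1(0)$ is
$$\lesssim\int\big(\psi_1(t-X)-\psi_1(t)\big)^2dt\le C(1+|X|)^{2q-1}.$$
Bernstein's inequality and a union bound give (R3) and (R4) at integer $X$. They extend to real $X$, because $N_1$ is $\tilde O(1)$-Lipschitz by (3) and its mean is $O(1)$-Lipschitz.

Finally, for $q>1/2$, (23) gives
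$$\frac{X^*}{\sqrt M}=\frac1{\mathcal I\sqrt M}\sum_hq\,\tau_h\psi(z_h)+o_P(1).$$
The summands are i.i.d., centered, and have variance $\mathcal I$. The central limit theorem completes the proof. ∎
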